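# Payoff-Blind Agents and the Learning of Approximate Nash Equilibrium: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

Suppose that a finite game is played recurrently by populations in which some agents choose best replies to a sample of past play, while the others ignore payoffs. Agents of the second kind can upset convergence in $2\times2$ games. We show that in larger games they can bring convergence about, and we find how many are needed. Fix the action sets (any but $2\times 2$), the best responders' sample size, and the proportion of payoff-blind agents. If this proportion is at least one half and less than one, there is a single rule for these agents, based on finite samples from all the populations, under which play converges with probability one to an approximate Nash equilibrium in every game with payoffs in $[0,1]$. The error tends to zero as the best responders' sample grows. If the proportion is less than one half, there is a symmetric two-person game in which, for large samples and long enough initial histories, play stays away from equilibrium with positive probability whatever the minority does. The positive result is an existence theorem and gives no rate of convergence. Its proof combines an argument from topological social choice with a Bendixson criterion valid in any dimension. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

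*Key Words:* heterogeneous populations; fictitious play; uncoupled dynamics; topological means; stochastic approximation.

## 1. INTRODUCTION

This paper asks whether a society that contains myopic best responders can learn Nash equilibrium in arbitrary games. On their own, such agents succeed in nondegenerate $2\times2$ games (Kaniovski and Young, 1995), but in larger games best replies may cycle (Shapley, 1964; Jordan, 1993). Kaniovski, Kryazhimskii, and Young (2000) added conformists and nonconformists, who react to past play without regard to payoffs. Working with $2\times2$ games and a majority of best responders, they found that even a few conformists can destroy convergence. This raises the opposite question. Can agents who know nothing about payoffs *create* convergence, and how numerous must they be?

The critical proportion turns out to be one half. Fix the action sets, other than $2\times2$, and let the proportion of payoff-blind agents lie in $[1/2,1)$. We construct one stationary rule for them under which play converges with probability one to an approximate equilibrium of whatever game is being played (Theorem 1). The rule depends on the action sets, the proportion, the best responders' sample size, and the tolerance, but not on the payoffs. Unlike conformism, it uses samples from all the populations, and it is far from simple. Conversely, for every proportion below one half there is a two-person game in which, once samples are large, even a fully informed minority cannot ensure convergence to a neighborhood of equilibrium (Theorem 2). Thus one half is the least proportion that works for games of all sizes. It does not grow with the number of players or actions.

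The closest work on mixtures of behavioral types deals with two actions; see Arigapudi *et al.* (2021) and Aghaeeyan and Ramazi (2026). For general games, Hart and Mas-Colell (2003) considered smooth dynamics that are *uncoupled*, meaning that no player's motion depends on the others' payoffs. They showed that no such dynamic makes the exact equilibrium linearly stable in all games with a unique equilibrium. Milionis *et al.* (2022) found a further obstruction to dynamics whose chain recurrent set is the entire equilibrium set. The known positive results redesign the behavior of the agents who see payoffs. Some let them test their strategies and search at random (Foster and Young, 2006; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007). Others add auxiliary states to obtain local stability (Toonsi and Shamma, 2025), or let the dynamic use the whole payoff table (Biggar *et al.*, 2026; Wang, 2026). Here everyone who sees payoffs remains an ordinary best responder, and the state is just the record of past actions.

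Section 2 sets out the model, and Section 3 shows in an example why one half matters. The theorems are stated in Section 4. Section 5 develops the method, and the longer proofs are in the Appendix.

## 2. THE LEARNING MODEL

An example will fix ideas. Designers and retailers each choose one of $m$ styles, which are arranged around a circle. Everybody would like to be one step ahead of the other side. A player who chooses style $a\in\mathbb Z/m$ against style $a'$ receives

$$\frac12+\frac12\cos\frac{2\pi(a-a'-1)}{m}.\tag{1}$$

Call this game $G_m$. A designer who is a best responder looks up the choices of $s$ retailers and picks the style that does best against them. A payoff-blind designer also looks up some past choices, but follows a habit that would be the same if the payoffs were different.

In general there are $n\ge2$ populations, and population $i$ has $m_i\ge2$ actions. Let $\Delta$ be the product of the simplices of mixed actions. We identify its affine hull with $\mathbb R^d$, where $d=\sum_i(m_i-1)$. Thus $d\ge3$ except for $2\times2$ games. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values over all populations and actions. A game $G$ has payoffs $\pi_i$ with values in $[0,1]$. A point $x\in\Delta$ is an *$\eta$-equilibrium* if

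$$\operatorname{reg}(x):=\max_{i,a}\,[\pi_i(a,x_{-i})-\pi_i(x)]\le\eta .$$

At time $t\ge t_0$ each population has a record of $t$ actions, and $X^t\in\Delta$ lists their frequencies. The initial records are arbitrary, provided that $t_0$ is at least as large as the samples to be drawn. In each period one new agent from each population chooses an action, which is added to the record. Types and samples are drawn independently, and sampling is without replacement.

With probability $\lambda=1-\epsilon$ the agent is a *best responder*. She samples $s$ actions from each of the other populations and plays a best reply to the product of the sample frequencies. Ties go to the action with the lowest index.

With probability $\epsilon$ she is *payoff-blind* and follows a *rule* $(r,H)$, where $r$ is a positive integer and $H$ maps $\Delta$ into $\Delta$. She samples $r$ actions from every population, forms the sample frequencies $\hat x\in\Delta$, and plays her population's component of $H(\hat x)$. Since there are finitely many samples, the randomization can equally be read as a mixture of finitely many deterministic types. The mixtures of conformists and nonconformists in Kaniovski *et al.* (2000) are rules of this kind.

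Let $v(\mathbf a)$ be the vertex of $\Delta$ corresponding to the action profile $\mathbf a$. Then

$$X^{t+1}=X^t+\frac{1}{t+1}\,[v(\mathbf a^{t+1})-X^t].\tag{2}$$

In state $x$ at time $t$, an ordered sample $a_1,\dots,a_s$ from population $i$ has probability

$$\prod_{l=1}^s\frac{x_{ia_l}-k_l/t}{1-(l-1)/t},$$

where $k_l$ counts the earlier occurrences of $a_l$ in the sample. Hence the choice probabilities at time $t$ are $R^t(X^t)$, where $R^t:\mathbb R^d\to\mathbb R^d$ is a polynomial map of bounded degree. Its coefficients differ by $O(1/t)$ from those of $\lambda B+\epsilon H^r$. Here $B(x)$ and $H^r(x)$ are the choice probabilities of the two types under sampling with replacement. In particular, $H^r$ is the Bernstein polynomial of $H$. The mean motion of (2) is

$$\dot x=F(x):=\lambda B(x)+\epsilon H^r(x)-x.\tag{3}$$

The map $B$ depends on the game only through the table that assigns a best reply to each sample. For fixed action sets and fixed $s$, therefore, *only finitely many maps $B$ arise as $G$ ranges over all games.*

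## 3. PATHS OF THE LEARNING PROCESS IN A CYCLIC GAME

Consider $G_m$ with $m\ge7$. Represent style $a$ by the point $e^{2\pi ia/m}$ of the plane, and let $p$ and $q$ be the mean styles of the two populations. If $q\ne0$, every best reply to $q$ lies ahead of $q$ by an angle in $[\pi/m,3\pi/m]$. The same holds with the roles reversed. At a Nash equilibrium with $p\neq0$ or $q\ne0$, each mean would thus be ahead of the other by such an angle, which is impossible. Hence $p=q=0$ at every equilibrium.

Suppose for the moment that best responders see the means exactly, and consider the inner product $\Phi=\langle p,q\rangle$. The choice of a best-responding designer has inner product at least $|q|\cos(3\pi/m)$ with $q$. Any other choice has inner product at least $-|q|$. So whatever the other agents do, the mean motion satisfies

$$\dot\Phi\ge\kappa(|p|+|q|)-2\Phi,\qquad \kappa:=\lambda\cos(3\pi/m)-\epsilon.\tag{4}$$

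If $\epsilon<1/2$ and $m$ is large, then $\kappa>0$. Since $|p|+|q|\ge2\sqrt\Phi$ when $\Phi\ge0$, the function $\Phi$ increases whenever $0<\Phi<\kappa^2$. Play is then trapped in a region that surrounds the equilibria and contains none of them.

To see what changes at one half, return to an arbitrary game and treat the behavior of the other agents as a control:

$$\dot x=\lambda B(x)+\epsilon u(t)-x,\qquad u(t)\in\Delta .\tag{5}$$

A solution with piecewise continuous $u$ will be called a *controlled path*. Such paths do not leave $\Delta$. Take two societies in states $x$ and $y$. If $\epsilon\ge1/2$, the other agents in each society are numerous enough to impersonate the best responders of the other society. Precisely, both components of

$$\dot x=\tfrac12B(x)+\tfrac12B(y)-x,\qquad \dot y=\tfrac12B(x)+\tfrac12B(y)-y\tag{6}$$

are controlled paths. For the first, take $u=[(\frac12-\lambda)B(x)+\frac12B(y)]/\epsilon\in\Delta$. Along (6), the difference $x-y$ decays like $e^{-t}$. Thus any two states can be merged asymptotically, in a way that is continuous and symmetric. We shall see that this prevents a trap from having a hole.

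## 4. THE MAIN RESULTS

Put $\eta_s=2\sum_i\sqrt{m_i/s}$. This quantity bounds the expected loss from sampling error, and it tends to zero as $s\to\infty$.

**Theorem 1.** *Fix action sets with $d\ge3$, a proportion $\epsilon\in[1/2,1)$, a sample size $s$, and $\eta>\eta_s$. There is a payoff-blind rule $(r,H)$ with the following property. Every game $G$ with these action sets and payoffs in $[0,1]$ has an $\eta$-equilibrium $z(G)$ such that, from every initial state, the process (2) converges to $z(G)$ with probability one. The choice probabilities $R^t(X^t)$ converge to the same limit.*

The rule is chosen before the game, and no nondegeneracy is required. The last sentence of the theorem says that current behavior converges, and not only the historical averages. There is no conflict with Hart and Mas-Colell (2003), because $z(G)$ need not be an exact equilibrium.

**Theorem 2.** *Let $0\le\epsilon<1/2$, and take $m\ge7$ so large that $\kappa>0$ in (4). There is $\eta>0$ such that the following holds in $G_m$ for every $s\ge256/\kappa^4$. Let the agents who are not best responders behave in any way, possibly depending on the payoffs and on the entire history. Then, from every initial state with $t_0\ge ms$, there is positive probability that $\operatorname{reg}(X^t)>\eta$ for all large $t$. If all initial records consist of the same style, this probability is at least $1-C/t_0$, where $C$ depends only on $\kappa$.*

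Below one half, then, full information does not enable the other agents to lead the best responders to equilibrium in all games. From one half on, they need no information about payoffs at all. For particular action sets a smaller proportion may suffice. For $m\times m$ games with $m\ge7$, the two theorems place the infimum of the proportions that permit arbitrary accuracy for large $s$ between

$$\frac{\cos(3\pi/m)}{1+\cos(3\pi/m)}=\frac12-O(m^{-2})\qquad\text{and}\qquad\frac12 .$$

Theorem 1 describes what a heterogeneous population can achieve in principle. The rule is tuned to $\epsilon$ and $s$, and it exploits small differences among the maps $B$. We obtain no useful bound on $r$ or on the time to convergence. We do not know whether the theorem holds for agents who sample only their own population.

## 5. MATHEMATICAL ANALYSIS AND A BENDIXSON CRITERION IN HIGHER DIMENSIONS

Theorem 1 rests on four lemmas. The first reduces the problem to finding approximate fixed points of $B$.

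**Lemma 1.** *For every game with payoffs in $[0,1]$ and every $x\in\Delta$, we have $\operatorname{reg}(x)\le\|x-B(x)\|_1+\eta_s$.*

*Proof.* Let $\hat x_l$ be the frequencies in $s$ draws with replacement from $x_l$. Then $E\|\hat x_l-x_l\|_1\le\sum_a\sqrt{x_{la}/s}\le\sqrt{m_l/s}$. Replacing $x_{-i}$ by $\hat x_{-i}$ changes the payoff of any action by at most $\sum_{l\ne i}\|\hat x_l-x_l\|_1$. A best reply to the sample therefore loses at most $\eta_s$ on average against $x_{-i}$. Playing $x_i$ instead loses at most $\|x-B(x)\|_1$ more. ∎

The second lemma says that a controller who knows the game can steer play to such a point and hold it there. This is the only place where $\epsilon\ge1/2$ is needed.

**Lemma 2.** *Let $B:\Delta\to\Delta$ be polynomial, $\epsilon\in[1/2,1)$, and $\zeta>0$. There is a nonempty open set $Z\subset\operatorname{int}\Delta$ such that, for every $z\in Z$,*

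(i) $\|z-B(z)\|_1<\zeta$;

(ii) *$z=\lambda B(z)+\epsilon u$ for some $u\in\operatorname{int}\Delta$;*

(iii) *from every point of $\Delta$, controlled paths come arbitrarily close to $z$.*

The proof, given in the Appendix, uses (6) to equip the smallest trap with a continuous symmetric rule for merging two points. A space with such a rule has trivial homology modulo 2, and the Lefschetz theorem then supplies a rest point. This obstruction comes from the theory of topological means (Eckmann, 1954) and is familiar in social choice (Chichilnisky and Heal, 1983). The impersonation in (6) resembles the symmetrization of arbitrarily varying channels (Csiszár and Narayan, 1988).

Next we need a criterion for convergence with probability one. The trajectories of (3) that miss the target may form a complicated set, so results on the avoidance of unstable points (Pemantle, 1990) do not suffice. Kaniovski *et al.* (2000) used the divergence of the mean field to exclude cycles in the plane. We use it to exclude the whole exceptional set. Related criteria were given by Rantzer (2001) for differential equations and by van Handel (2006) for diffusions.

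**Lemma 3.** *Let $H(\Delta)\subset\operatorname{int}\Delta$, and let $z\in\Delta$ be an asymptotically stable rest point of (3). Suppose that $\operatorname{div}F>0$ at every point of $\Delta$ outside the basin of $z$. Then $X^t\to z$ with probability one from every initial state.*

*Proof.* The part of $\Delta$ outside the basin is compact. Choose an open set $U$ containing it and $c>0$ such that $\operatorname{div}F\ge2c$ on $\overline U$.

We use the following theorem of Kushner and Clark (1978, Theorem 2.3.1); see also Benaïm (1999). Consider a bounded recursion with steps $1/(t+1)$, a Lipschitz mean field, bounded martingale noise, and vanishing bias. Almost surely, if it visits a compact subset of the basin of an asymptotically stable point infinitely often, then it converges to that point. So it suffices to show that $X^t$ cannot remain in $\overline U$ forever.

All choice probabilities are at least some $c_0>0$. By the strong law for bounded martingale differences, all coordinates of $X^t$ eventually exceed $c_0/2$. Let $E$ be the set of points of $\overline U\cap\Delta$ with all coordinates at least $c_0/2$. Fix $T$, and put

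$$\mu_t(y)=\Pr\{X^T,\dots,X^t\in E,\ X^t=y\}.$$

Let $P^t_{\mathbf a}(x)=\prod_iR^t_{ia_i}(x)$ be the probability of the profile $\mathbf a$. These polynomials have uniformly bounded coefficients and satisfy $\sum_{\mathbf a}P^t_{\mathbf a}=1$ and $\sum_{\mathbf a}P^t_{\mathbf a}v(\mathbf a)=R^t$ identically.

The predecessors of a state $y\in E$ at time $t+1$ are the states $x_{\mathbf a}=y+(y-v(\mathbf a))/t$. By Taylor's formula, uniformly on $E$,

$$\sum_{\mathbf a}P^t_{\mathbf a}(x_{\mathbf a})=1-\frac{\operatorname{div}R^t(y)}t+O(t^{-2})=1-\frac{d+\operatorname{div}F(y)}t+O(t^{-2}).$$

Since $\mu_{t+1}(y)=\sum_{\mathbf a}\mu_t(x_{\mathbf a})P^t_{\mathbf a}(x_{\mathbf a})$, for large $t$ we obtain

$$\max\mu_{t+1}\le\Big(1-\frac{d+c}t\Big)\max\mu_t .$$

Hence $\max\mu_t=O(t^{-d-c})$. There are at most $(t+1)^d$ states at time $t$, so the probability of staying in $E$ from $T$ to $t$ is $O(t^{-c})$. Letting $t\to\infty$ and taking the union over $T$ completes the proof. ∎

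The last lemma replaces the informed controller by one rule that serves all games at once.

**Lemma 4.** *Let $d\ge3$, $\epsilon\in[1/2,1)$, and $\zeta>0$. Let $B_1,\dots,B_K$ be distinct polynomial maps of $\Delta$ into itself. There is a rule $(r,H)$ with $H(\Delta)\subset\operatorname{int}\Delta$ such that, for each $j$, the field $\lambda B_j(x)+\epsilon H^r(x)-x$ has a linearly stable rest point $z\in\Delta$ with $\|z-B_j(z)\|_1<\zeta$, and has positive divergence at every point of $\Delta$ outside the basin of $z$.*

The construction treats the maps one at a time. For the $k$th map we lay thin channels along controlled paths leading to its target. If the game produces $B_k$, the state travels along the channels. If it produces an earlier map, the drift is different, and the state crosses them almost undisturbed. In this way the best responders select the route, although the rule never refers to the game.

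*Proof of Theorem 1.* Apply Lemma 4 to the finitely many maps $B$ that arise from games, with $\zeta=\eta-\eta_s$. Given $G$, let $z(G)$ be the rest point belonging to its map. It is an $\eta$-equilibrium by Lemma 1, and $X^t\to z(G)$ with probability one by Lemma 3. Finally, $R^t(X^t)\to F(z(G))+z(G)=z(G)$. ∎

## APPENDIX

We first prove Lemma 2, then Lemma 4, and finally Theorem 2. Smooth means $C^\infty$, and all cutoff functions take values in $[0,1]$.

*Proof of Lemma 2.* Call a nonempty closed subset of $\Delta$ a *trap* if no controlled path leaves it. By continuous dependence on initial conditions, the closure of the set reachable from any point is a trap. By (6), any two traps are at distance zero, so they intersect. Their intersection is again a trap. By compactness, the intersection $D$ of all traps is a trap. Every point of $D$ has property (iii).

Fix $x^\circ\in\operatorname{int}\Delta$ and $\theta\in(0,1)$ with $2n\theta<\zeta$. Let $\varphi_t$ be the flow of (5) under the feedback

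$$u=(1-\theta)B(x)+\theta x^\circ.\tag{A1}$$

This control stays away from the boundary of $\Delta$. Hence, for $x\in D$, $t>0$, and any small vector $c$, the path $\tau\mapsto\varphi_\tau(x)+(\tau/t)c$ is a controlled path on $[0,t]$. It follows that

$$\varphi_t(D)\subset O:=\operatorname{int}D\qquad(t>0).\tag{A2}$$

The flow $\psi_t$ of $\dot x=B(x)-x$ also consists of controlled paths. Each $\psi_t$ is an open map, so $\psi_t(O)\subset O$.

By (A2) there is $\delta>0$ such that $\varphi_1$ maps the $\delta$-neighborhood of $D$ in $\Delta$ into $O$. Choose $T$ with $e^{-T}\operatorname{diam}\Delta<\delta$. For $x,y\in O$, solve (6) from $(x,y)$ and put

$$M(x,y)=\varphi_1\big(\tfrac12x(T)+\tfrac12y(T)\big).$$

The points $x(T)$ and $y(T)$ lie in $D$ and are less than $\delta$ apart, so $M$ maps $O\times O$ into $O$. It is continuous and symmetric. Its restriction to the diagonal is $\varphi_1\circ\psi_T$, which is homotopic to the identity of $O$.

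The set $O$ is path connected. Indeed, $x$ is joined to $\varphi_1(x)$ by the flow, and then to $\varphi_1(x(T))$ by the path $\varphi_1(x(t))$. The same holds for $y$, and the image under $\varphi_1$ of the segment from $x(T)$ to $y(T)$ lies in $O$.

Now take homology with coefficients in $\mathbb Z/2$. Suppose that $k\ge1$ is the least positive degree in which $O$ has a nonzero class $\alpha$. Fix $x_0\in O$, and let $\iota_1(x)=(x,x_0)$ and $\iota_2(x)=(x_0,x)$. By the Künneth formula, the diagonal map sends $\alpha$ to $\iota_{1*}\alpha+\iota_{2*}\alpha$. Since $M\iota_1=M\iota_2$,

$$\alpha=(M\iota_1)_*\alpha+(M\iota_2)_*\alpha=0,$$

a contradiction. So $O$ has the homology of a point.

For $t>0$, choose a finite polyhedron $P$ with $\varphi_t(D)\subset P\subset O$. The map $\varphi_t:P\to P$ factors through $O$, so its Lefschetz number over $\mathbb Z/2$ is 1. A self-map of a finite polyhedron with nonzero Lefschetz number has a fixed point (Hatcher, 2002, Section 2.C; the proof works over any field). Thus $\varphi_t$ has a fixed point in $D$ for every $t>0$.

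As $t\to0$, these points accumulate at a rest point $z\in D$ of the flow. By (A2), $z\in O$. Property (ii) holds at $z$ with the control (A1). Also $z-B(z)=\epsilon\theta(x^\circ-B(z))$, which gives (i). Both properties are open, so we may take for $Z$ a small ball about $z$ contained in $O$. ∎

We turn to Lemma 4. Let $Z_j$ be the set given by Lemma 2 for $B_j$. Distinct polynomial maps agree only on a null set, so we can choose distinct points $z_j\in Z_j$ with

$$B_k(z_j)\ne B_j(z_j)\qquad(k\ne j).\tag{A3}$$

For a smooth map $H:\mathbb R^d\to\mathbb R^d$, put $F_j(x)=\lambda B_j(x)+\epsilon H(x)-x$. Call $H$ *admissible* if

$$H(\Delta)\subset\operatorname{int}\Delta,\qquad F_j(z_j)=0,\qquad DF_j(z_j)=-I\qquad(j=1,\dots,K).$$

Admissible maps exist: by Lemma 2(ii) we can prescribe an affine map near each $z_j$ and patch these to a constant with cutoff functions. For admissible $H$, the flow of each $F_j$ carries $\Delta$ into its interior. By (A3), $F_k(z_j)\ne0$ for $k\ne j$.

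Let $E_j$ be the set of points of $\Delta$ whose $F_j$-trajectory does not converge to $z_j$. It is compact and forward invariant. Let

$$N=\{x:\operatorname{div}F_j(x)>0\text{ for all }j\}.$$

No $z_j$ lies in $\overline N$, because $\operatorname{div}F_j(z_j)=-d$. Call an admissible $H$ *$k$-good* if $E_j\subset N$ for all $j\le k$. We shall construct a $K$-good map by induction on $k$. To *add* a field $g$ means to replace $H$ by $H+g/\epsilon$, and hence every $F_j$ by $F_j+g$. Put $\omega(x)=\prod_j|x-z_j|^2$.

**Proposition 1.** *Let $H$ be $(k-1)$-good. There are a bounded open set $U\supset\bigcup_{j<k}E_j$ with $\overline U\subset N$, disjoint open balls $V_j\subset\Delta\setminus\overline N$ centered at the $z_j$, and $\sigma>0$, such that*

(a) *$H(x)+e/\epsilon\in\operatorname{int}\Delta$ whenever $x\in\Delta$ and $|e|\le\sigma\omega(x)$;*

(b) *$(F_j(x)+e)\cdot(x-z_j)\le-\frac12|x-z_j|^2$ whenever $x\in V_j$ and $|e|\le\sigma\omega(x)$;*

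(c) *for $j<k$, every Lipschitz path that starts in $\Delta\setminus U$ and satisfies $|\dot x-F_j(x)|\le\sigma\omega(x)$ almost everywhere converges to $z_j$.*

*Proof.* The choice of $U$, and (a) for small $\sigma$, follow from compactness. For small balls and $\sigma\le1$, (b) follows from $DF_j(z_j)=-I$ and $\omega=O(|x-z_j|^2)$. For (c), the compact set $\Delta\setminus U$ lies in the basin of $z_j$. At some common time, therefore, all its $F_j$-trajectories are within half the radius of $V_j$ from $z_j$. By Gronwall's inequality the perturbed paths are then in $V_j$ if $\sigma$ is small, and (b) applies. ∎

In particular, $H$ remains $(k-1)$-good if we add a smooth $g$ with $|g|\le\sigma\omega$ that keeps all the divergences positive on $U$. The channels are not small perturbations, but they can be made divergence free.

**Proposition 2.** *Let $d\ge3$, and let $\Gamma$ be a finite union of disjoint, smoothly embedded compact arcs, with closed $\delta$-neighborhood $\Gamma_\delta$. Let $a$ be a smooth field that is nonzero and not tangent to $\Gamma$ at every point of $\Gamma$. For small $\delta>0$ there is a smooth field $g_\delta$, supported in $\Gamma_\delta$, such that $\operatorname{div}g_\delta=0$, $g_\delta=a$ on $\Gamma$, and*

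$$g_\delta(x)=\theta_\delta(x)a(x)+O(\delta),\qquad\theta_\delta(x)\in[0,1],$$

*uniformly in $x$.*

*Proof.* Along each arc choose a smooth unit vector orthogonal to the arc and to $a$. Using a tubular neighborhood, choose a smooth function $\xi$ that vanishes on $\Gamma$ and has this vector as its gradient there. Write $\nu=\nabla\xi$. On $\Gamma_\delta$ we have $|\nu|^2=1+O(\delta)$ and $a\cdot\nu=O(\delta)$.

Let $\chi_\delta$ be a cutoff supported in $\Gamma_\delta$, equal to 1 near $\Gamma$, with gradient $O(1/\delta)$. Put $f=\delta^2\chi_\delta\tanh(\xi/\delta^2)$, and define the components of $g_\delta$ by

$$g_\delta^i=\sum_l\partial_l\big[f\,(a^i\nu^l-a^l\nu^i)\big].$$

The matrix in brackets is antisymmetric, so $\operatorname{div}g_\delta=0$. Expanding gives $g_\delta=(\nu\cdot\nabla f)a-(a\cdot\nabla f)\nu+O(|f|)$. Moreover $\nabla f=\theta_\delta\nu+O(\delta)$, where $\theta_\delta=\chi_\delta\cosh^{-2}(\xi/\delta^2)$. This proves the estimate. On $\Gamma$ we have $f=0$ and $\nabla f=\nu$, so $g_\delta=a$ there. ∎

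The next proposition makes almost every trajectory of the $k$th system converge, without spoiling the earlier systems. Its averaging step uses the convexity of the density criterion of Rantzer (2001).

**Proposition 3.** *If a $(k-1)$-good map exists, then there is one for which $E_k$ has Lebesgue measure zero.*

*Proof.* **Step 1: General position.** Adding $\omega c$, for a small constant vector $c$, keeps $H$ $(k-1)$-good. For almost every $c$ the resulting fields have two further properties.

First, each $F_j$ has at most countably many zeros. This follows from Sard's theorem applied to $F_j/\omega$ on $\{\omega>0\}$. Second, for $j\ne k$, the vectors $F_j(x)$ and $F_k(x)$ are linearly independent for almost every $x$. Indeed, their difference is nonzero almost everywhere and does not depend on $c$. For almost every $x$ they are therefore dependent only when $c$ lies on a line, and Fubini's theorem applies.

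Fix such a map $H$, and take $U$, $V_j$, $\sigma$ from Proposition 1. Write

$$F=F_k,\qquad S=\mathbb R^d\setminus(\overline U\cup\{z_1,\dots,z_K\}),\qquad\Delta'=\Delta\setminus(N\cup V_k).$$

A *free path* is a trajectory of $F$. A *weak path* is a $C^1$ path in $S$, on a compact time interval of positive length, with $|\dot x-F(x)|<\sigma\omega(x)$. A weak path remains weak when a small affine function of time is added to it. Its two endpoints can thus be moved independently within small neighborhoods.

Let $x\in\Delta'$. The free path from $x$ avoids $\overline U$ for a while, and at small positive times it lies in $S\cap\operatorname{int}\Delta$. (If $x=z_j$, use $F(z_j)\ne0$.) A short piece of it is therefore a weak path. By compactness of $\Delta'$, there are finitely many pairs of nonempty open sets $O_l,P_l\subset S\cap\operatorname{int}\Delta$ with the following properties. Every point of $O_l$ is joined to every point of $P_l$ by a weak path. The free path from every $x\in\Delta'$ reaches some $O_l$ without meeting $\overline U$.

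**Step 2: The channels.** By Lemma 2(iii), there is a controlled path $\gamma_l$ for $B_k$, defined on an interval $[0,T_l]$ with $T_l>0$, that leads from $P_l$ into $V_k$. Approximating its control in $L^1$, we may assume that the control is smooth and takes values in $\operatorname{int}\Delta$. The path itself lies in $\operatorname{int}\Delta$. These properties persist when $\gamma_l(t)$ is replaced by $\gamma_l(t)+c_l+tc_l'$ with small vectors $c_l,c_l'$. We claim that for almost all choices of these vectors:

(C1) the paths are injective, are pairwise disjoint, and avoid the $z_j$;

(C2) $\dot\gamma_l$ and $F(\gamma_l)$ are linearly independent at every time;

(C3) for $j<k$, $F_j(\gamma_l)$ and $\dot\gamma_l-F(\gamma_l)$ are linearly independent at every time;

(C4) for $j<k$, $\dot\gamma_l$, $F(\gamma_l)$, and $F_j(\gamma_l)$ are linearly independent at almost every time.

A self-intersection confines $c_l'$ to a smooth image of a two-dimensional set. An intersection with another path does the same to $c_l$ when the other vectors are fixed. These sets are null because $d\ge3$.

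For fixed $t$, the position and velocity of the perturbed path determine $(c_l,c_l')$ by an affine bijection of $\mathbb R^{2d}$ that depends smoothly on $t$. By Step 1, the position–velocity pairs that violate (C2) or (C3), or have position $z_j$, lie in countably many smooth images of $\mathbb R^{d+1}$. Allowing $t$ to vary gives dimension $d+2<2d$, so the excluded vectors form a null set. The pairs that violate the independence in (C4) form a null set, again by Step 1 and $d\geq 3$. Fubini's theorem gives (C4), and the claim follows.

Let $\Gamma$ be the union of these arcs. Extend $a(\gamma_l(t))=\dot\gamma_l(t)-F(\gamma_l(t))$ to a smooth field. By (C2), Proposition 2 applies, and each $\gamma_l$ is a trajectory of $F+g_\delta$. Fix an open ball $V\subset V_k$ centered at $z_k$ whose closure misses $\Gamma$.

**Step 3: Access to the channels.** We claim that there is a compact set $C\subset S\setminus\Gamma$ such that every $x\in\Delta'$ is joined to some $\gamma_l(0)$ by a free path, then a weak path in $C$, then a free path, all avoiding $\overline U$.

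By (C2), a free path meets $\Gamma$ only at isolated times. So we can choose $y_l\in P_l\setminus\Gamma$ from which the free path reaches $\gamma_l(0)$ within $P_l$. For the same reason, the free path from $x$ reaches a point of some $O_l\setminus\Gamma$ without meeting $\overline U$. Join that point to $y_l$ by a weak path on an interval $[0,T]$, and add $t(T-t)c$ to the path. It meets $\Gamma$ only when $c$ lies in a $C^1$ image of a two-dimensional set. Hence some small $c$ gives a weak path that avoids $\Gamma$.

All points near $x$ then have routes whose weak parts lie in one compact neighborhood of this path in $S\setminus\Gamma$. Compactness of $\Delta'$ proves the claim.

Choose a cutoff $\chi$ equal to 1 on $C$, with compact support in $S\setminus\Gamma$. Each weak part is a trajectory of a field $F+\sigma\omega\chi\,w(t)$, where $w$ is continuous and $|w|\le1$. Note that $\chi$ does not depend on $\delta$. From now on $\delta$ is so small that $\Gamma_\delta$ misses $V$, the $z_j$, and the support of $\chi$.

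**Step 4: Averaging.** Every $x\in\Delta\setminus N$ now has a route into $V$. From $V_k$ it is the free path, by Proposition 1(b). From $\Delta'$ it is the route of Step 3, followed by $\gamma_l$ and by a free path in $V_k$. The route is a trajectory of a time-dependent field $Y_t$, $0\le t\le T$. At each time $Y_t$ is one of

$$F,\qquad F+\sigma\omega\chi\,w(t),\qquad F+g_\delta,$$

and the first two are used only outside $\overline U$.

Take a smooth compactly supported function $f_0\ge0$ with $f_0(x)>0$, and transport it by $\partial_tf_t+\operatorname{div}(f_tY_t)=0$. Choose its support so small that $f_T$ is supported in $V$, and that $f_t$ vanishes on $\overline U$ whenever one of the first two fields is in use. Then

$$\rho_x=\int_0^Tf_t\,dt\qquad\text{and}\qquad J_x=\int_0^Tf_tY_t\,dt$$

are smooth, and $\operatorname{div}J_x=f_0-f_T$. Select finitely many points $x$ whose functions $f_0$ have a positive sum on the compact set $\Delta\setminus N$. For $\beta>0$ put

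$$\rho=\beta+\sum\rho_x,\qquad J=\beta(F+g_\delta)+\sum J_x,\qquad h_\delta=J/\rho-F.$$

Outside $V$ we have $\operatorname{div}J=\beta\operatorname{div}F+\sum f_0$. Since $\operatorname{div}F>0$ on $N$, we can choose $\beta$ so small that

$$\operatorname{div}\big(\rho\,(F+h_\delta)\big)>0\quad\text{on }\Delta\setminus V.\tag{A4}$$

At each point, $h_\delta$ is a weighted average of $0$, $g_\delta$, and vectors $\sigma\omega\chi w$. Consequently $h_\delta=g_\delta$ on $U$, and

$$|h_\delta|\le\sigma\omega\chi\ \text{ off }\Gamma_\delta,\qquad h_\delta=\theta a+O(\delta)\ \text{ on }\Gamma_\delta,\quad\theta=\theta(x)\in[0,1].\tag{A5}$$

Add $h_\delta$, and call the resulting map $H_\delta$. It is admissible for small $\delta$. Off $\Gamma_\delta$ this follows from Proposition 1(a) and the fact that $h_\delta$ vanishes near the $z_j$. On $\Gamma_\delta$, the values of $H_\delta$ are within $O(\delta)$ of the segments joining $H(\gamma_l(t))$ to the control of $\gamma_l$ at time $t$. These segments form a compact subset of $\operatorname{int}\Delta$.

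By Proposition 1(b), $V$ lies in the new basin of $z_k$. So (A4) gives $\operatorname{div}(\rho(F+h_\delta))\ge c\rho$ on the new set $E_k$, for some $c>0$. If $\varphi_t$ is the new flow, forward invariance and Liouville's formula yield

$$\int_{E_k}\rho\ \ge\ \int_{\varphi_t(E_k)}\rho\ \ge\ e^{ct}\int_{E_k}\rho .$$

Hence $E_k$ has measure zero.

**Step 5: The earlier systems.** The divergences on $U$ have not changed, because $h_\delta=g_\delta$ there. It remains to show that, for small $\delta$ and $j<k$, the new set $E_j$ lies in $U$.

Suppose not. Then for some $j<k$ and a sequence $\delta\to0$, there are trajectories of $F_j+h_\delta$ that start in $\Delta\setminus U$ and do not converge to $z_j$. Fix an open ball $V'\subset V_j$ centered at $z_j$ whose closure misses $\Gamma$. By (A5) and Proposition 1(b), these trajectories avoid $V'$ when $\delta$ is small. They are uniformly Lipschitz, so a subsequence converges locally uniformly to a path $x(\cdot)$ that starts in $\Delta\setminus U$ and avoids $V'$.

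Limits of approximate solutions of an upper semicontinuous differential inclusion with compact convex values are solutions (Aubin and Cellina, 1984, Section 1.4). By (A5), for almost every $t$,

$$|\dot x-F_j(x)|\le\sigma\omega(x)\ \text{ if }x\notin\Gamma,\qquad\dot x=F_j(x)+\theta a(x)\ \text{ for some }\theta\in[0,1]\ \text{ if }x\in\Gamma .$$

Let $\mathcal T$ be the set of times at which $x(t)\in\Gamma$. At almost every time in $\mathcal T$, the velocity is a multiple of the tangent $\dot\gamma_l$. Since $a=\dot\gamma_l-F$, the three vectors in (C4) are then dependent. So at almost all times in $\mathcal T$ the path lies in a subset of $\Gamma$ of length zero.

A real Lipschitz function has derivative zero almost everywhere on the preimage of a null set (Serrin and Varberg, 1969). Applying this to each coordinate gives $\dot x=0$ almost everywhere on $\mathcal T$. But $F_j+\theta a\ne0$ on $\Gamma$ by (C3). Thus $\mathcal T$ has measure zero. Proposition 1(c) now shows that $x(t)\to z_j$, a contradiction. ∎

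To close the induction we must make the divergences positive on the exceptional set.

**Proposition 4.** *If $H$ is $(k-1)$-good and $E_k$ has measure zero, then a $k$-good map exists.*

*Proof.* We first arrange that no $z_j$ lies in $E_k$. Take $U$, $V_j$, $\sigma$ from Proposition 1. For $j\ne k$ we have $F_k(z_j)\ne0$, so there is a coordinate patch about $z_j$, inside $V_j$, in which $F_k$ is constant. In this patch let $\Psi(y)=y+\chi_j(y)c_j$, where $\chi_j$ is a fixed compactly supported cutoff equal to 1 near $z_j$, and $c_j$ is a small vector. Let $\Psi$ be the identity elsewhere.

Since $E_k$ is null, there are arbitrarily small $c_j$ for which the diffeomorphism $\Psi$ satisfies $\Psi^{-1}(z_j)\notin E_k$. The field $g=\Psi_*F_k-F_k$ is supported in a fixed compact set missing $U$ and all the $z_j$, and it tends to zero uniformly with the $c_j$. So adding $g$ keeps $H$ $(k-1)$-good. It replaces $E_k$ by the null set $\Psi(E_k)$, which contains no $z_j$.

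Choose $U$ and $\sigma$ anew for the resulting map. Let $\chi$ be a compactly supported cutoff that equals 1 on an open set $\Omega\supset E_k\setminus N$, and whose support misses $\overline U$ and the $z_j$.

Modify $F_k$ far from $\Delta$ so that it is complete, and let $W\subset\mathbb R^d$ be the basin of $z_k$. The converse Lyapunov theorem (Wilson, 1969) gives a smooth function $L:W\to[0,\infty)$ with compact sublevel sets, with $L(z_k)=0$, and with $F_k\cdot\nabla L<0$ on $W\setminus\{z_k\}$. The compact sets $Q_c=\Delta\setminus\{L<c\}$ decrease to $E_k$ as $c\to\infty$.

We choose constants in the following order. First take $c_0>0$ with $Q_{c_0}\subset N\cup\Omega$. Then take $\alpha>0$ such that $\alpha\chi\le\sigma\omega$ and

$$\alpha|\nabla\chi|<\min_j\operatorname{div}F_j\quad\text{on the compact set }Q_{c_0}\setminus\Omega\subset N.\tag{A6}$$

Next take $\ell>0$ with $\alpha/(2\ell)>\max_j\max_\Delta|\operatorname{div}F_j|$. Finally take $c\ge c_0$ so large that $Q=Q_c$ has smaller volume than a ball of radius $\ell/2$. Put $A=\Delta\cap\{L\le c\}$.

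Let $b\ge0$ be a smooth function that vanishes exactly on $Q$ and is constant outside a bounded set. For a unit vector $e$ and $\mu>0$ define

$$I_\mu(x,e)=\frac1\ell\int_0^\infty\exp\Big(-\frac t\ell-\mu\int_0^tb(x-t'e)\,dt'\Big)dt,\qquad J_\mu(x)=\int I_\mu(x,e)\,e\,de,$$

where $de$ is the uniform probability measure on the sphere. Then $0<I_\mu\le1$, and $J_\mu$ is smooth with $|J_\mu|\le1$. Differentiation along $e$ gives $e\cdot\nabla_xI_\mu=(1-I_\mu)/\ell-\mu bI_\mu$. Hence

$$\operatorname{div}J_\mu=\frac1\ell\Big(1-\int I_\mu\,de\Big)\quad\text{on }Q.$$

Let $\tau(x,e)$ be the length of the longest segment in $Q$ that starts at $x$ and has direction $-e$, with $\tau=0$ for $x\notin Q$. As $\mu\to\infty$, $I_\mu$ decreases to $1-\exp(-\tau/\ell)\le\tau/\ell$. By polar coordinates about $x$, the volume bound gives $\int\tau^d\,de<(\ell/2)^d$, and so $\int\tau\,de<\ell/2$. The increasing open sets $\{x:\int I_\mu\,de<1/2\}$ therefore cover $Q$. For large $\mu$ we obtain

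$$\operatorname{div}J_\mu>\frac1{2\ell}\quad\text{on }Q.\tag{A7}$$

If $x\in A$ and $e\cdot\nabla L(x)>0$, then $L(x-te)<c$ for small $t>0$, so $\tau(x,e)=0$. Thus the continuous functions $I_\mu(x,e)\max(e\cdot\nabla L(x),0)$ decrease to zero on the product of $A$ and the sphere. By Dini's theorem the convergence is uniform, so $\max_AJ_\mu\cdot\nabla L\le o(1)$. On the part of $A$ in the support of $\chi$, the function $F_k\cdot\nabla L$ is bounded above by a negative constant. Hence, for large $\mu$, the field $g=\alpha\chi J_\mu$ satisfies

$$(F_k+g)\cdot\nabla L<0\quad\text{on }A\setminus\{z_k\}.\tag{A8}$$

Add $g$. Since $|g|\le\sigma\omega$ and $g=0$ on $U$, the new map is $(k-1)$-good. By (A8), $A$ lies in the new basin of $z_k$, so the new $E_k$ is contained in $Q$. Finally,

$$\operatorname{div}(F_j+g)=\operatorname{div}F_j+\alpha\chi\operatorname{div}J_\mu+\alpha\nabla\chi\cdot J_\mu .$$

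This is positive on $Q\cap\Omega$ by (A7) and the choice of $\ell$. It is positive on $Q\setminus\Omega$ by (A6) and (A7). So $Q$ lies in the new $N$, and the new map is $k$-good. ∎

*Proof of Lemma 4.* Every admissible map is $0$-good. Propositions 3 and 4 therefore yield a $K$-good map $H$. Choose a bounded open set $U\supset\bigcup_jE_j$ with $\overline U\subset N$. Choose balls $V_j\subset Z_j$ centered at $z_j$ on which $DF_j$ is within $1/4$ of $-I$ in operator norm.

As $r\to\infty$, the Bernstein polynomials $H^r$ converge to $H$ in $C^1(\Delta)$, since their partial derivatives are averages of difference quotients of $H$ at points concentrating near $x$. Replace $H$ by $H^r$ in $F_j$. For large $r$, the resulting field points inward on $\partial V_j$ and has derivative within $1/2$ of $-I$ on $V_j$. It thus has a linearly stable rest point in $V_j\subset Z_j$ that attracts all of $V_j$.

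By compactness and continuous dependence, for large $r$ all its trajectories from $\Delta\setminus U$ enter $V_j$. Its divergence also remains positive on $\overline U\cap\Delta$. Since there are finitely many $j$, one value of $r$ serves for all of them. ∎

*Proof of Theorem 2.* By Section 3, the compact set $\{\Phi\ge\kappa^2/16\}$ contains no Nash equilibrium. Choose $\eta>0$ smaller than the minimum of $\operatorname{reg}$ on this set.

Let $p,q$ be the means at time $t$, let $\Phi^t=\langle p,q\rangle$, and let $P,Q$ be the next two styles chosen. By (2),

$$\Phi^{t+1}-\Phi^t=\frac{\langle P,q\rangle+\langle p,Q\rangle-2\Phi^t}{t+1}+\frac{\langle P-p,Q-q\rangle}{(t+1)^2}.\tag{A9}$$

In particular, $|\Phi^{t+1}-\Phi^t|\le8/(t+1)$.

A best responder's sample mean $\hat q$ satisfies $E|\hat q-q|\le s^{-1/2}$. Her choice satisfies $\langle P,\hat q\rangle\ge|\hat q|\cos(3\pi/m)$, and hence $\langle P,q\rangle\ge|q|\cos(3\pi/m)-2|\hat q-q|$. Any other agent has $\langle P,q\rangle\ge-|q|$. Conditional on the past, therefore,

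$$E\langle P,q\rangle\ge\kappa|q|-2s^{-1/2},$$

and likewise for $\langle p,Q\rangle$. When $\kappa^2/16\le\Phi^t\le\kappa^2/4$, the first numerator in (A9) thus has conditional mean at least

$$2\sqrt{\Phi^t}\,\big(\kappa-\sqrt{\Phi^t}\big)-4s^{-1/2}\ge\frac{3\kappa^2}8-\frac{\kappa^2}4=\frac{\kappa^2}{8} .$$

The second numerator is at least $-4$. So for $t\ge T\ge128/\kappa^2$, the conditional mean of $\Phi^{t+1}-\Phi^t$ is nonnegative in this band.

Let $M^t$ be the martingale part of $\Phi^t$, and suppose that $\Phi^T\ge\kappa^2/4$. If $\Phi$ later falls below $\kappa^2/16$, let $t''$ be the first such time. Let $t'-1$ be the last earlier time at which $\Phi\ge\kappa^2/4$. The process lies in the band at the times $t'\le t<t''$, so

$$M^{t''}-M^{t'}\le\Phi^{t''}-\Phi^{t'}\le-\frac{3\kappa^2}{16}+\frac8T\le-\frac{\kappa^2}8 .$$

This requires $\sup_{t\ge T}|M^t-M^T|\ge\kappa^2/16$. The conditional variances of the increments after $T$ sum to at most $64/T$. By Doob's inequality, the event has conditional probability at most $C/T$, where $C=2^{14}/\kappa^4$. If all initial records consist of one style, then $\Phi^{t_0}=1$, and taking $T=t_0$ proves the last assertion. (The bound is vacuous when $t_0<128/\kappa^2$.)

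Now take any initial state with $t_0\ge ms$. Some style $a$ occurs at least $s$ times in the retailers' record. In each period there is positive probability that the designer is a best responder who sees only $a$, and so chooses $a+1$. After $s$ such periods, there is also positive probability that the retailer is a best responder who sees only $a+1$, and so chooses $a+2$. If both events keep occurring, then $\Phi^t\to\cos(2\pi/m)>1/2>\kappa^2/4$.

Hence, for some $T>C$, we have $\Phi^T\ge\kappa^2/4$ with positive probability. By the preceding estimate, with positive probability $\Phi^t\ge\kappa^2/16$ for all $t\ge T$, and then $\operatorname{reg}(X^t)>\eta$ for all these $t$. ∎
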